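\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\df}{def}

\title{The Sparsest $r$-Robust Graphs on at Most $(11r-4)/5$ Nodes:
Exact Edge Counts for All but Finitely Many Values of $n-2r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resilient consensus algorithms rely on $r$-robust communication graphs, and each edge of such a graph consumes resources. Lee and Panagou found the least number of edges of an $r$-robust graph on $2r-1$ and on $2r$ nodes. We extend their result to a range of linear length. Let $n=2r-1+k$ with $k\geq0$ and $r\geq\max\{2,5k-1\}$. (a)~We prove that an $r$-robust graph on $n$ nodes has at least $\lceil(r(n+r-2)+\min\{k,4\})/2\rceil$ edges, unless $r$ and $k$ are both odd and $5\leq k\leq429$, where our bound is smaller by one. (b)~We construct $r$-robust graphs with exactly the stated number of edges throughout the range. This determines the minimum exactly outside the listed cases, and to within one edge in those cases.
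\end{abstract}

\section{Introduction}

Consensus algorithms let a team of agents agree on a value by exchanging information with their neighbors. A single faulty or hostile agent can derail the standard linear algorithm. The Weighted Mean-Subsequence-Reduced (W-MSR) algorithm withstands such agents, provided that the communication graph is \emph{$r$-robust} for a large enough $r$ \cite{LeBlanc13}. Since links are costly, one wants to know the least number $m(n,r)$ of edges in an $r$-robust graph on $n$ nodes.

For $r\geq2$, such a graph needs $n\geq2r-1$. Lee and Panagou \cite{LP24} settled the two cases in which $r$ is the largest robustness possible on $n$ nodes:
\begin{equation}
\label{eq:LP}
\begin{aligned}
m(2r-1,r)&=\frac{3r(r-1)}2,\\
m(2r,r)&=\left\lfloor\frac{r(3r-2)+2}2\right\rfloor.
\end{aligned}
\end{equation}
Their later paper \cite{LP25} adds results on $(r,s)$-robustness, again with $r=\lceil n/2\rceil$. For $n>2r$, both papers give the lower bound $3r(r-1)/2$, which does not grow with $n$. An upper bound follows by attaching each further node to $r$ existing nodes, which preserves $r$-robustness \cite{LeBlanc13}. These two bounds are about $r(n-2r)$ apart.

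A related line of work concerns \emph{$d$-cuts}, that is, partitions into two nonempty sets in which each node has at most $d$ neighbors across. An $r$-robust graph has no $(r-1)$-cut. Neopryatnaya, Verdenko and Voronov \cite{NVV26} showed that for $d\geq3$, a graph on $n\geq2d+1$ nodes without a $d$-cut has more than $\frac{(d+1)(d+3)}{2(d+2)}n$ edges. This is about $rn/2$, whereas the true value in our range turns out to be about $r(n+r)/2$.

\emph{Contributions:} Write $n=2r-1+k$ with $k\geq0$, and put
\begin{equation}
\label{eq:M}
M(n,r)=\left\lceil\frac{r(n+r-2)+\min\{k,4\}}2\right\rceil.
\end{equation}
Call $(n,r)$ \emph{exceptional} if $r$ and $k$ are both odd and $5\leq k\leq429$. (a)~For $r\geq\max\{2,3k\}$, we prove $m(n,r)\geq M(n,r)$, with $M(n,r)-1$ in place of $M(n,r)$ for exceptional pairs. (b)~For $r\geq\max\{2,5k-1\}$, we construct $r$-robust graphs with $M(n,r)$ edges. Hence
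\[
m(n,r)=M(n,r)\quad\text{for}\quad 2r-1\leq n\leq\tfrac{11r-4}5
\]
whenever $r\geq2$ and $(n,r)$ is not exceptional. The cases $k=0,1$ are \eqref{eq:LP}. For exceptional pairs we do not decide between $M(n,r)-1$ and $M(n,r)$.

Several ingredients come from earlier work. From \cite{LP24} we take the plan of finding a dense subgraph and charging $r$ edges to each remaining node, and the plan of joining $r$ nodes to an independent set. Ban and Linial \cite{BL16} related partitions of a dense graph to partitions of its complement, and used a clique component of the complement to constrain them. We use both ideas. Lemma~\ref{lem:potential} refines the potential argument of Lov\'asz \cite{Lovasz66}. The main new steps are a reduction of the edge count to a partition problem for almost regular graphs, and sharp bounds for that problem when $k$ is even, at most $4$, or at least $430$.

\emph{Organization:} Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:construction} gives the construction and the main theorem. Section~\ref{sec:compare} compares the result with earlier bounds, and Section~\ref{sec:concl} lists what remains open.

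\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Notation}
All graphs are finite, simple and undirected. In a given graph, $N(v)$ is the neighbor set of $v$, $d(v)=|N(v)|$, $d_S(v)=|N(v)\cap S|$, and $e(S)$ is the number of edges inside $S$. A \emph{non-edge} is a pair of distinct nonadjacent nodes. Two disjoint sets are \emph{completely joined} if every node of one is adjacent to every node of the other. The complete graph on $t$ nodes is $K_t$. Throughout, $r\geq2$, $k\geq0$ and $n=2r-1+k$.

\subsubsection{$r$-Robustness}
\begin{definition}[\cite{LeBlanc13}]
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph. A nonempty set $S\subseteq\mathcal V$ is \textbf{$r$-reachable} if one of its nodes has at least $r$ neighbors outside $S$. The graph is \textbf{$r$-robust} if, of any two disjoint nonempty subsets of $\mathcal V$, at least one is $r$-reachable.
\end{definition}

\subsubsection{Splits and Deficiency}
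The next two notions will be applied to subgraphs of the complement of $\mathcal G$. Both refer to the fixed value of $k$ and to a graph $H$ of maximum degree at most $k$.

\begin{definition}
A node of $H$ is \textbf{full} if it has degree $k$, and \textbf{deficient} otherwise. The \textbf{deficiency} of $H$ is $\df(H)=\sum_v(k-d(v))$.
\end{definition}

\begin{definition}
Let $a,b\geq1$ be integers with $a+b=k+1$. An \textbf{$(a,b)$-split} of $H$ is a partition $(A,B)$ of its nodes such that
\[
d_B(v)\geq b\ \ (v\in A),\qquad d_A(v)\geq a\ \ (v\in B).
\]
The graph $H$ is \textbf{unsplittable} if it has no $(a,b)$-split for any such $a$ and $b$.
\end{definition}

\section{Lower Bound on the Number of Edges}
\label{sec:lower}

We first show that the complement of a sparse $r$-robust graph contains an unsplittable graph of small deficiency. We then bound the deficiency of unsplittable graphs from below. Theorem~\ref{thm:lower} combines the two steps.

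\subsection{Reduction to Unsplittable Graphs}

\begin{lemma}
\label{lem:grow}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be $r$-robust with $|\mathcal V|=n$, and let $T\subseteq\mathcal V$.
\begin{enumerate}
\item[(i)] If $r+k\leq|T|<n$, some node outside $T$ has at least $r$ neighbors in $T$.
\item[(ii)] If $|T|\leq r+k$, some node outside $T$ has at most $k$ non-neighbors in $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), $|\mathcal V\setminus T|\leq r-1$. So $T$ is not $r$-reachable, and $\mathcal V\setminus T$ must be. For (ii), apply (i) to a superset of $T$ of size $r+k$.
\end{proof}

\begin{lemma}
\label{lem:reduction}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be $r$-robust with $|\mathcal V|=n$ and $r\geq3k$. Then the complement of $\mathcal G$ has an induced subgraph $H$ on $r+k+1$ nodes, of maximum degree at most $k$, such that
\begin{equation}
\label{eq:count}
2|\mathcal E|\geq r(n+r-2)+\df(H).
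\end{equation}
Moreover, $H$ is unsplittable if $\df(H)\leq3$.
\end{lemma}

\begin{proof}
Let $\mu$ be the least number of non-edges in a set of $r+k$ nodes, and let $T$ attain it. Choose $w\notin T$ with the fewest non-neighbors in $T$, say $j$. By Lemma~\ref{lem:grow}, $j\leq k$. Put $C=T\cup\{w\}$, and let $H$ be the complement of $\mathcal G[C]$. In this proof, $d$ and $e$ refer to $H$, while the words neighbor, non-neighbor and non-edge refer to $\mathcal G$.

For $v\in C$, the set $C\setminus\{v\}$ has $\mu+j-d(v)$ non-edges. Hence $d(v)\leq j\leq k$. The node $v$ has $r+(k-d(v))$ neighbors in $C$, so the degree sum of $\mathcal G[C]$ is $r(r+k+1)+\df(H)$. By Lemma~\ref{lem:grow}(i), the other $r-2$ nodes can be added to $C$ one at a time, each bringing at least $r$ new edges. Thus
\[
2|\mathcal E|\geq r(r+k+1)+\df(H)+2r(r-2),
\]
which is \eqref{eq:count}.

Now suppose that $\df(H)\leq3$ and that $H$ has an $(a,b)$-split $(A,B)$. Then $k\geq1$ and $|C|>4k$. If $j<k$, then $\df(H)\geq|C|>3$. So $j=k$. Consequently $\mu=e(C)-k$, and every node outside $C$ has at least $k$ non-neighbors in $C$.

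Counting the edges of $H$ between $A$ and $B$ gives $b|A|\leq k|B|$. Hence $b|C|\leq2k|B|$, so $|B|>2b$. In the same way $|A|>2a$. Since $|A|+|B|=r+a+b$, we also have $|A|<r+a$ and $|B|<r+b$.

Start with $A'=A$. As long as some node outside $C\cup A'$ has at most $a-1$ non-neighbors in $A'$, add it to $A'$. We claim that $|A'|$ never reaches $r+a$. If it does, stop at that moment, when $|B|-b$ nodes have been added. Add $b-1$ more nodes one at a time using Lemma~\ref{lem:grow}(ii). The resulting set has $r+k$ nodes, so
\[
\mu\leq e(A)+(a-1)(|B|-b)+k(b-1).
\]
On the other hand,
\[
\mu+k-e(A)=\sum_{v\in B}\frac{d_A(v)+d(v)}2\geq\frac{(a+k)|B|-3}2.
\]
Together these give $(b+1)|B|\leq2b^2+3$, contradicting $|B|\geq2b+1$. So the process ends with $|A'|\leq r-1+a$.

Symmetrically, we grow $B$ to a set $B'$ by adding nodes outside $C$ with at most $b-1$ non-neighbors in the current set, and we end with $|B'|\leq r-1+b$. A node of $A'\cap B'$ would lie outside $C$ and have at most $(a-1)+(b-1)<k$ non-neighbors in $C$. So $A'$ and $B'$ are disjoint.

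As $n=(r-1+a)+(r-1+b)$, we can partition $\mathcal V$ into $S_1\supseteq A'$ and $S_2\supseteq B'$ of sizes $r-1+a$ and $r-1+b$. A node of $S_2$ lies either in $B$ or outside $C\cup A'$. In both cases it has at least $a$ non-neighbors in $S_1$, and hence at most $r-1$ neighbors there. Likewise, each node of $S_1$ has at most $r-1$ neighbors in $S_2$. This contradicts $r$-robustness.
\end{proof}

\subsection{Deficiency of Unsplittable Graphs}

In this subsection, $H$ is a nonempty unsplittable graph of maximum degree at most $k$, where $k\geq1$. All adjacencies refer to $H$.

\begin{definition}
An \textbf{$(\alpha,\beta)$-anchor} is a pair $(P,Q)$ of disjoint, possibly empty, sets such that $d_P(v)\geq\alpha$ for all $v\in Q$ and $d_Q(v)\geq\beta$ for all $v\in P$. The nodes outside $P\cup Q$ are \textbf{free}.
\end{definition}

The next lemma says that only deficient nodes can prevent an anchor from extending to a split, and that one node of degree $k-1$ cannot do so for two consecutive values of $a$.

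\begin{lemma}
\label{lem:potential}
Let $1\leq a\leq k$. Let $(P,Q)$ be an $(a,k+1-a)$-anchor whose free nodes have degree at least $k-1$, and let $D$ be the set of free deficient nodes. Among the sets that contain $P$ and avoid $Q$, let $A$ minimize
\[
\Phi(A)=e(A)-a|A|+\tfrac12|A\cap D|.
\]
\begin{enumerate}
\item[(i)] Some $x\in D\cap A$ has $d_A(x)=a-1$. In particular, $D\neq\emptyset$.
\item[(ii)] If $a<k$ and $(P,Q)$ is an $(a+1,k+1-a)$-anchor, then some $y\in D\setminus A$ has $d_A(y)=a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding a node $v$ to a set $S$ changes $\Phi$ by $d_S(v)-a$, plus $\frac12$ if $v\in D$. So every minimizer $S$ and every free node $v$ satisfy
\begin{equation}
\label{eq:local}
\begin{aligned}
d_S(v)&\geq a&&\text{if }v\notin S,\\
d_S(v)&\leq a&&\text{if }v\in S,\\
d_S(v)&\leq a-1&&\text{if }v\in S\cap D.
\end{aligned}
\end{equation}
Call a free full node \emph{tied} if it has exactly $a$ neighbors in the current set. Adding or removing a tied node leaves $\Phi$ unchanged.

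(i) Remove tied nodes from $A$ one at a time until the set contains none. Call the resulting minimizer $A^-$, and test whether $A^-$ and its complement form an $(a,k+1-a)$-split. The condition holds on $P\cup Q$ by assumption, and at free nodes outside $A^-$ by \eqref{eq:local}. It holds at free full nodes of $A^-$, since these have at most $a-1$ neighbors in $A^-$. So it fails at some $x\in D\cap A$. This means $d_{A^-}(x)\geq a-1$, and \eqref{eq:local} gives $d_A(x)=a-1$.

(ii) Add tied nodes to $A$ one at a time until none remains outside. Call the resulting minimizer $A^+$, and test for an $(a+1,k-a)$-split. The condition holds on $P\cup Q$ by assumption, and at free nodes of $A^+$ by \eqref{eq:local}. It holds at free full nodes outside $A^+$, since these have at least $a+1$ neighbors in $A^+$. So it fails at some $y\in D\setminus A$. This means $d_{A^+}(y)\leq a$, and \eqref{eq:local} gives $d_A(y)=a$.
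\end{proof}

\begin{lemma}
\label{lem:two}
The following hold.
\begin{enumerate}
\item[(i)] No independent set of full nodes contains a neighbor of every deficient node.
\item[(ii)] If $\df(H)\leq\min\{k-1,3\}$, then $H$ has exactly three deficient nodes, each of degree $k-1$.
\end{enumerate}
In particular, $\df(H)\geq\min\{k,3\}$.
\end{lemma}

\begin{proof}
(i) Extend such a set to a maximal independent set $A$ of full nodes. Each node of $A$ has $k$ neighbors outside $A$, and every other node has a neighbor in $A$. This is a $(1,k)$-split.

(ii) It suffices to rule out two or fewer deficient nodes. If there is none, the empty set contradicts (i). If there is one, it has positive degree, and any one of its neighbors contradicts (i).

Suppose there are two, $x$ and $y$. Then $k\geq3$, and we may assume $d(y)=k-1$ and $d(x)\geq2$. The sets $X=N(x)\setminus\{y\}$ and $Y=N(y)\setminus\{x\}$ are nonempty. By (i), they are disjoint and completely joined. As $|Y|\geq k-2$, the pair $(X\cup\{y\},Y\cup\{x\})$ is a $(2,k-1)$-anchor. It has no free deficient node, contrary to Lemma~\ref{lem:potential}(i).
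\end{proof}

Deficiency three takes more work. The proof starts from an observation familiar from the study of triangles in tripartite graphs \cite{BES75}: if every transversal of three sets contains an edge, then the non-neighbors of a node in the two other sets are completely joined.

\begin{lemma}
\label{lem:three}
If $k\geq430$, then $\df(H)\geq4$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:two}, there are exactly three deficient nodes $x,y,z$, each of degree $k-1$. Let $X_0,Y_0,Z_0$ be their sets of full neighbors. Each has at least $k-3$ nodes. We have two facts.
\begin{itemize}
\item[(T)] For all $u\in X_0$, $v\in Y_0$, $w\in Z_0$, the set $\{u,v,w\}$ contains an edge.
\item[(A)] No $(\alpha,\beta)$-anchor with $\alpha,\beta\leq k$ and $\alpha+\beta\geq k+2$ contains two of $x,y,z$.
\end{itemize}
Fact (T) is Lemma~\ref{lem:two}(i). Fact (A) follows from Lemma~\ref{lem:potential} with $a=\alpha-1$, which supplies two distinct free deficient nodes.

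\emph{Step 1: the three neighborhoods.}
By (T), a node $u\in X_0\cap Y_0$ is adjacent to all of $Z_0\cup\{x,y\}$. Hence $N(z)\subseteq N(u)$ and $|Z_0|\leq k-2$, so $z$ is adjacent to $x$ or $y$. Two such nodes $u,u'$ would give a $(3,k-1)$-anchor $(\{u,u',z\},N(z))$, contrary to (A). By symmetry, any two of $X_0,Y_0,Z_0$ share at most one node.

Discard the shared nodes from these sets to obtain disjoint sets $X,Y,Z$, each of size between $k-5$ and $k-1$. The remaining statements of this step also hold with $X,Y,Z$ permuted.

If $Y'\subseteq Y$ and $Z'\subseteq Z$ are completely joined, then $(Y'\cup\{z\},Z'\cup\{y\})$ is a $(|Y'|,|Z'|)$-anchor. So (A) gives
\begin{equation}
\label{eq:biclique}
|Y'|+|Z'|\leq k+1.
\end{equation}
For $u\in X$, let $Y(u)$ and $Z(u)$ be its sets of non-neighbors in $Y$ and $Z$. They are completely joined by (T). Also, $u$ has at most $k-1$ neighbors in $Y\cup Z$. Therefore
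\begin{equation}
\label{eq:non}
k-9\leq|Y(u)|+|Z(u)|\leq k+1.
\end{equation}
Thus $u$ has at least $2(k-5)-(k+1)=k-11$ neighbors in $Y\cup Z$, that is,
\begin{equation}
\label{eq:stray}
|N(u)\setminus(Y\cup Z)|\leq11.
\end{equation}
Finally, each $v\in Y(u)$ is adjacent to $y$ and to all of $Z(u)$, so
\begin{equation}
\label{eq:transfer}
d_X(v)\leq k-1-|Z(u)|\leq d_Z(u)+4.
\end{equation}

\emph{Step 2: a minimizer.}
Apply Lemma~\ref{lem:potential} with $P=Q=\emptyset$ and $a=60$, and let $A$ minimize $\Phi$. After renaming, $d_A(x)=59$ and $d_A(y)=60$. Hence $U=A\cap X$ and $W=A\cap Y$ each have between $55$ and $60$ nodes.

Removing $U\cup W$ from $A$ raises $\Phi$ by at most $120\cdot60=7200$. If we then add the nodes of $Z\setminus A$ one at a time, each lowers $\Phi$ by at least $49$, by \eqref{eq:stray}. Since $A$ is a minimizer, $|Z\setminus A|\leq146$.

By \eqref{eq:local}, each node of $U\cup W$ has at most $60$ neighbors in $A$, and therefore at most $206$ in $Z$. Since $|Z|>412$, any $u\in U$ and $v\in W$ have a common non-neighbor in $Z$. By (T), $U$ and $W$ are completely joined. In particular,
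\begin{equation}
\label{eq:five}
d_{Z\cap A}(u)\leq5\quad\text{for all }u\in U.
\end{equation}

\emph{Step 3: each $w\in Z$ has $d_U(w)\leq10$ or $d_W(w)\leq10$.}
By \eqref{eq:non}, one of $X(w)$ and $Y(w)$ has at least $211$ nodes. Suppose it is $Y(w)$; the other case is symmetric. Then each node of $X(w)$ has at least $211$ neighbors in $Y$. By \eqref{eq:transfer}, a node of $X$ with a non-neighbor in $W$ has at most $206+4$ neighbors in $Y$. So $X(w)$ is completely joined to $Y(w)\cup W$. Now \eqref{eq:biclique} gives
\[
|X(w)|+|Y(w)|+d_W(w)\leq k+1,
\]
and \eqref{eq:non} gives $d_W(w)\leq10$.

\emph{Step 4: the contradiction.}
Each node of $W$ has at least $55$ neighbors in $U$, so removing $W$ from $A$ raises $\Phi$ by at most $60\cdot5=300$. Next add the nodes $w\in Z\setminus A$ with $d_U(w)\leq10$. By \eqref{eq:stray}, each lowers $\Phi$ by at least $60-21=39$. So there are at most $7$ such nodes. The same holds with $U$ and $W$ exchanged, and Step~3 yields $|Z\setminus A|\leq14$.

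By \eqref{eq:five}, every $u\in U$ now has $d_Z(u)\leq19$. Hence $|Z(u)|\geq k-24$, and $|Y(u)|\leq25$ by \eqref{eq:non}. Let $Y^*=\bigcup_{u\in U}Y(u)$. By \eqref{eq:transfer}, each node of $Y^*$ has at most $23$ neighbors in $U$. Counting the non-edges between $U$ and $Y^*$ gives
\[
|Y^*|\,(|U|-23)\leq25|U|.
\]
As $|U|\geq55$, we get $|Y^*|\leq42$. The sets $U$ and $Y\setminus Y^*$ are completely joined and together have at least $55+(k-5)-42=k+8$ nodes. This contradicts \eqref{eq:biclique}.
\end{proof}

\begin{thm}
\label{thm:lower}
Let $k\geq0$ and $r\geq\max\{2,3k\}$. Let $\mathcal G=(\mathcal V,\mathcal E)$ be an $r$-robust graph on $n=2r-1+k$ nodes. Then $|\mathcal E|\geq M(n,r)$ if $(n,r)$ is not exceptional, and $|\mathcal E|\geq M(n,r)-1$ if it is.
\end{thm}

\begin{proof}
Take $H$ from Lemma~\ref{lem:reduction}. If $\df(H)\geq\min\{k,4\}$, then \eqref{eq:count} gives $|\mathcal E|\geq M(n,r)$. Otherwise $k\geq1$ and $H$ is unsplittable. By Lemmas~\ref{lem:two} and~\ref{lem:three}, $\df(H)=3$ and $4\leq k\leq429$. The degree sum of $H$ is even, so
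\[
3\equiv k(r+k+1)\equiv kr\pmod2.
\]
Hence $(n,r)$ is exceptional, and \eqref{eq:count} gives $|\mathcal E|\geq M(n,r)-1$.
\end{proof}

\section{Construction of the Sparsest $r$-Robust Graphs}
\label{sec:construction}

We now run the reduction backwards, turning an unsplittable graph into an $r$-robust graph with equality in \eqref{eq:count}.

\begin{prop}
\label{prop:join}
Let $H$ be a graph on $r$ nodes with maximum degree at most $k$. Suppose that $H$ is the disjoint union of an unsplittable graph $J$, a copy of $K_{k+1}$, and any third graph. Form $\mathcal G=(\mathcal V,\mathcal E)$ by completely joining the complement of $H$ to an independent set of $r+k-1$ new nodes. Then $\mathcal G$ is $r$-robust, has $n$ nodes, and satisfies
\[
2|\mathcal E|=r(n+r-2)+\df(H).
\]
\end{prop}

\begin{proof}
A node of degree $d$ in $H$ has degree $2r-2+(k-d)$ in $\mathcal G$. Each of the $n-r$ new nodes has degree $r$. Summing the degrees gives the edge count.

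Suppose that $S_1$ and $S_2$ are disjoint and nonempty, and that neither is $r$-reachable. Every new node is adjacent to all $r$ nodes of $H$, so each $S_i$ contains a node of $H$. That node has at least $2r-2$ neighbors in $\mathcal G$, and at most $r-1$ of them lie outside $S_i$. Hence $|S_i|\geq r$. Write $|S_1|=r-1+a$ and $|S_2|=r-1+b$ with $a,b\geq1$. Exactly $t=k+1-a-b$ nodes lie in neither set.

There are $r-1+b+t$ nodes outside $S_1$. So each node of $H$ in $S_1$ is adjacent in $H$ to at least $b+t$ nodes outside $S_1$. Likewise, each node of $H$ in $S_2$ is adjacent in $H$ to at least $a+t$ nodes outside $S_2$.

It follows that the copy of $K_{k+1}$ has at most $a$ nodes in $S_1$ and at most $b$ in $S_2$. It therefore contains all $t$ nodes outside $S_1\cup S_2$. Thus $S_1$ and $S_2$ partition the nodes of $J$, and this partition is an $(a+t,b)$-split of $J$, a contradiction.
\end{proof}

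It remains to find small unsplittable graphs of low deficiency. For $k\leq4$, let $J_k=K_k$, where $J_0$ has no nodes. For $k\geq5$, let $J_k$ have the $3k-3$ nodes
\begin{gather*}
L=\{p_0,\dots,p_{k-2}\},\quad R=\{q_0,\dots,q_{k-2}\},\\
C=\{c_0,\dots,c_{k-2}\}.
\end{gather*}
Join $L$ completely to $R$, make $C$ a clique, and join $c_i$ to $p_i$ and $q_i$ for $1\leq i\leq k-2$. There are no other edges.

\begin{prop}
\label{prop:gadget}
The graph $J_k$ has maximum degree at most $k$, has deficiency $\min\{k,4\}$, and is unsplittable.
\end{prop}

\begin{proof}
For $k=0$ there are no admissible $a,b$. For $1\leq k\leq4$, we have $\df(K_k)=k$, and a split of a nonempty graph needs at least $a+b=k+1$ nodes.

Let $k\geq5$. The nodes $p_0$ and $q_0$ have degree $k-1$, the node $c_0$ has degree $k-2$, and all others are full. So the deficiency is $4$. Suppose that $(A,B)$ is an $(a,b)$-split.

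If $p_0\in A$, then $|R\cap B|\geq b$. Every node of $L$ then has at most $k-b<a$ neighbors in $A$, so $L\subseteq A$. In the same way, $p_0\in B$ implies $L\subseteq B$. Using $q_0$, we see that $R$ also lies on one side. Since $p_0$ has a neighbor on the opposite side, $L$ and $R$ lie on opposite sides. Hence, outside $C$, each $c_i$ has at most one neighbor on each side.

By symmetry, assume $c_0\in A$. All neighbors of $c_0$ lie in $C$, so $|C\cap B|\geq b\geq1$. A node of $C\cap B$ has at least $a$ neighbors in $A$, so $|C\cap A|\geq a-1$. Thus $|C|\geq a+b-1=k$, although $|C|=k-1$.
\end{proof}

We can now state the main result.

\begin{thm}
\label{thm:main}
Let $r\geq2$ and $2r-1\leq n\leq(11r-4)/5$, and put $k=n-2r+1$. Then
\[
m(n,r)=\left\lceil\frac{r(n+r-2)+\min\{k,4\}}2\right\rceil,
\]
except possibly when $r$ and $k$ are both odd and $5\leq k\leq429$. In that case $m(n,r)$ is this number or one less.
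\end{thm}

\begin{proof}
The upper limit on $n$ is equivalent to $r\geq5k-1$, which implies $r\geq3k$. So Theorem~\ref{thm:lower} gives the lower bounds.

For the upper bound, let $s$ be the number of nodes left from $r$ after placing $J_k$ and $K_{k+1}$. Then $s\geq1$ if $k\leq1$. If $k\geq2$, then
\[
s\geq(5k-1)-(3k-3)-(k+1)=k+1.
\]
Arrange nodes $1,\dots,s$ on a circle, and join each to the $\lfloor k/2\rfloor$ nearest nodes on either side. If $k$ is odd, also join $i$ to $i+\lfloor s/2\rfloor$ for $1\leq i\leq\lfloor s/2\rfloor$. This graph has maximum degree at most $k$ and deficiency $0$ or $1$.

Let $H$ be its disjoint union with $J_k$ and $K_{k+1}$. By Propositions~\ref{prop:join} and~\ref{prop:gadget}, we obtain an $r$-robust graph on $n$ nodes with
\[
2|\mathcal E|-r(n+r-2)-\min\{k,4\}\in\{0,1\}.
\]
Therefore $|\mathcal E|=M(n,r)$.
\end{proof}

For $k=1$, the graph $H$ is a matching that misses one or two nodes, and we recover the construction on $2r$ nodes in \cite{LP24}. The theorem also applies to the extremal problem of \cite{NVV26}.

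\begin{corollary}
Theorem~\ref{thm:main} remains true, with the same range and exceptions, if $m(n,r)$ is replaced by the least number of edges in a graph on $n$ nodes with no $(r-1)$-cut.
\end{corollary}

\begin{proof}
The constructed graphs are $r$-robust, so they have no $(r-1)$-cut. Lemmas~\ref{lem:grow} and~\ref{lem:reduction} use robustness only for pairs of sets that partition $\mathcal V$. Hence Theorem~\ref{thm:lower} holds for every graph with no $(r-1)$-cut.
\end{proof}

\section{Numerical Comparison}
\label{sec:compare}

Table~\ref{tab:compare} evaluates the formulas at $r=100$. The earlier lower bound is $3r(r-1)/2$ from \cite{LP24}. The earlier upper bound starts from the optimal graph on $2r$ nodes and attaches each further node by $r$ edges \cite{LeBlanc13}. In the range of Theorem~\ref{thm:main}, an additional node costs only about $r/2$ edges, half the cost of attachment.

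\begin{table}[h]
\centering
\caption{Edge counts of $100$-robust graphs}
\label{tab:compare}
\begin{tabular}{ccccc}
\hline
$n$ & $k$ & Earlier lower & $m(n,100)$ & Earlier upper\\
\hline
201 & 2 & 14850 & 14951 & 15001\\
203 & 4 & 14850 & 15052 & 15201\\
209 & 10 & 14850 & 15352 & 15801\\
219 & 20 & 14850 & 15852 & 16801\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}

For $r\geq2$ and $2r-1\leq n\leq(11r-4)/5$, we have (a)~bounded the number of edges of an $r$-robust graph from below and (b)~built graphs that meet the bound, apart from a gap of one edge when $r$ and $k=n-2r+1$ are odd and $5\leq k\leq429$. That gap would close if Lemma~\ref{lem:three} were extended to all odd $k\geq5$. The constant $430$ comes from our estimates, and we know of no unsplittable graph of deficiency three with $k\geq5$. A second question is how far the formula persists beyond $(11r-4)/5$ nodes, since Theorem~\ref{thm:lower} already holds up to $7r/3-1$ nodes.

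\end{document}
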